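# Three's a Crowd: Two Sharp Undecidability Thresholds for Conjunctive Queries, Assuming Hardness of Unbalanced Triangle Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmeli, Lutz and Przybyłko classify the conjunctive queries (CQs) that can be evaluated in linear time under several classes of tuple-generating dependencies (TGDs). The number two limits their results twice. For these classes, enumeration is classified only up to two answer variables, and non-recursive TGDs must have at most two frontier variables or at most binary heads. Assuming the vertex-unbalanced triangle detection (VUTD) hypothesis, we show that in both places two is the last value at which a decidable classification exists. With three answer variables, it is undecidable whether a CQ can be enumerated with linear preprocessing and constant delay, even without constraints and for CQs of treewidth two over binary relations. With three frontier variables, it is undecidable whether a Boolean CQ can be evaluated in linear time, even under a single non-recursive full TGD. The proofs build on Chen's recent undecidability theorem for information inequalities.

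## 1 Introduction

Since Yannakakis's algorithm for acyclic conjunctive queries (CQs) [15], much work has gone into determining which queries admit linear time evaluation. For enumeration with linear preprocessing and constant delay, the self-join free case is settled: under the hyperclique hypothesis, the tractable CQs are those that are acyclic and free-connex [3, 5]. Self-joins create further tractable cases, because an algorithm can print easy answers while it searches for difficult ones [4, 10]. Carmeli and Segoufin [10] proved that minimal CQs of arity at most two gain nothing from this effect.

Carmeli, Lutz and Przybyłko [9] recently extended such classifications to databases that satisfy tuple-generating dependencies (TGDs). Their tagging technique covers frontier-guarded full TGDs and non-recursive TGDs, with two restrictions that concern us here. First, the enumeration dichotomy for these classes is limited to CQs of arity at most two. Second, non-recursive TGDs must have at most two frontier variables, or heads of arity at most two. Examples in [9] show that the stated criteria fail when either two is replaced by three. This leaves room for more elaborate criteria, and [9] asks for one in the non-recursive case.

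In this paper, we show that no decidable criterion exists at three. We assume the vertex-unbalanced triangle detection (VUTD) hypothesis of Bringmann and Carmeli [6], which is also used in [9] and implies the hyperclique hypothesis. Under VUTD, tractability of enumeration is undecidable for CQs of arity three, even over binary relations, at treewidth two, and without TGDs (Theorem 10). The same holds for self-join free CQs of arity three under recursive role inclusions (Corollary 11). Also under VUTD, linear time evaluation of Boolean CQs is undecidable for a single non-recursive full TGD with three frontier variables (Theorem 12). Together with [9, 10], this locates both thresholds exactly.

Our source of undecidability is the validity problem for linear information inequalities. It was shown undecidable in recent preprints by Chen [11] and by Konstantinidis, Li and Mogavero [13], and we use Chen's version as a black box. Bounding numbers of answers through entropy and conditional resampling goes back to [1, 14]. Paying for computation with easy answers is the method of [4, 8, 10], and one step of our algorithm is a simple form of ball growing [2]. The main work is to fit an inequality with arbitrarily large coefficients into three answer variables.

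## 2 Preliminaries

**Queries and Evaluation.** We use the definitions of [9], including data complexity and the word RAM. A set of TGDs is *non-recursive* if its dependency graph on relation symbols is acyclic. A CQ is *enumerable* if it admits enumeration with linear preprocessing and constant delay. As in [9, 10], memory use is not restricted. For $k\ge\|D\|$, radix sort lets us sort, deduplicate and semijoin $O(k)$ tuples of constants of $D$ in time $O(k)$. Two Boolean $t\times t$ matrices can be multiplied in time $O(t^{2.4})$ [12].

The following doubling argument is standard, see [7, 8] for related statements.

**Lemma 1.** *Suppose that, given $D$ and $k\ge\|D\|$, one can in time $O(k)$ either output $k$ distinct answers to $q$, or output all answers and report this. Then $q$ is enumerable.*

*Proof.* Round $i$ runs the algorithm with $k_i=2^i\|D\|$ and removes previously found answers by sorting. Round 0 is the preprocessing. When round $i+1$ starts, at least $k_i$ answers are known. During its $O(k_i)$ steps, print known answers at even intervals until $k_i$ have been printed in total. These are at least $k_i/2$ new ones, so the delay is constant. Once a round returns all answers, print the rest. ∎

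**Terms.** A *term* is built from binary relations by converse $X^-$, intersection $X\cap Y$ and composition $XY$ (first $X$, then $Y$). A term over binary CQs is again a binary CQ, and we identify it with the relation that it defines. We write $X(x)=\{y\mid (x,y)\in X\}$ and
$$X\diamond Y=XX^-\cap YY^-.$$

**Hypotheses.** The *VUTD hypothesis* [6] states that for no $\alpha\in(0,1]$ can triangles be detected in time $O(n^{1+\alpha})$ in tripartite graphs with $|V_1|=n$ and $|V_2|=|V_3|=\Theta(n^\alpha)$. It implies the hyperclique hypothesis of [9]: for $k$-hypercliques, take $\alpha=1/(k-2)$ and encode each vertex of $V_1$ by $k-2$ vertices.

**Entropy.** Random variables take finitely many values, and logarithms are binary. A conditional entropy is at most the expected logarithm of the size of the conditional support. For a positive function $f$,
$$H(X)+\mathbb E\log f(X)\le\log\sum_x f(x),\tag{1}$$
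with equality if $\Pr[X=x]$ is proportional to $f(x)$.

**Theorem 2** (Chen [11, Theorem 2 and Sections 3–4])**.** *From a Turing machine $M$, one can compute an inequality $\sum_S c_SH(X_S)\ge0$ with integer coefficients such that:*

1. *if $M$ does not halt, it holds for all random variables $X_1,\dots,X_n$;*
2. *if $M$ halts, it is violated by variables that are vectors of $\mathbb F_2$-linear functions of independent fair bits.*

## 3 Getting Started

We first describe the idea informally. Think of a table whose rows are database elements and whose column $u$ is stored in a binary relation $F_u$. The term $C_{u,v}=F_u^-F_v$ relates values that share a row.

**Example 3.** Let $X=F_uC_{u,v}$ and $q(x_1,x_2,x_3)\leftarrow X(x_1,x_2),X(x_1,x_3)$. If the table has $n$ rows and satisfies the functional dependency $u\to v$, then $q$ has $n$ answers. If every $u$-value occurs with $e$ different $v$-values, then $q$ has $ne^2$ answers.

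A query cannot enforce a dependency, but it can turn violations into answers, and answers give an enumeration algorithm time.

Our table has one set-valued column $b$, and the query must find out which $b$-values share a row. With $n$ rows and $s$ values, this is a Boolean matrix product. For $s=n^\alpha$, VUTD excludes time $O(ns)$, while time $O(ns^{1.4}+s^{2.4})$ suffices. The other columns encode an information inequality. If it fails, some tables produce only $O(ns)$ answers. If it holds, we want at least $ns^{1.4}$ answers on every table.

Arity three is what makes this difficult. If there are $n2^\theta$ answers, then each constraint is violated by $O(\theta)$ bits. A derivation through the inequality adds these errors up to $C\theta$, where $C$ can be arbitrarily large, and we have no spare answer variables to offset $C$. We therefore split the quantity bounded by $C\theta$ into $K\gg C$ pieces. A random walk shows that this costs only one further error per piece, which is just little enough. Finally, the subqueries that detect violations must themselves be evaluated in the time that the answers provide.

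## 4 From Inequalities to Ternary Queries

### 4.1 Systems of Columns

**Definition 4.** A *system* consists of a finite set of *columns*, two of which are called $g$ and $h$, and a set of constraints. Each constraint involves distinct columns and has one of the following forms.

| Constraint | Error |
|---|---|
| $\mathrm{Dep}(u,v)$ | $H(v\mid u)$ |
| $\mathrm{Join}(w;u,v)$ | $H(w\mid u,v)$ |
| $\mathrm{Size}(u,v)$ | $H(u)+2H(v)-H(g)$ |

Every $\mathrm{Join}(w;u,v)$ is accompanied by $\mathrm{Dep}(w,u)$ and $\mathrm{Dep}(w,v)$. In $\mathrm{Size}(u,v)$, we call $u$ a *source* and $v$ its *target*. No column is both a source and a target.

An *interpretation* assigns to every column a random variable that is a function of $g$. It has *error $\varepsilon\ge0$ given $O$* if all errors are at most $\varepsilon$ when every entropy is conditioned on the random variable $O$. A *linear solution* assigns to every column $u$ a linear map $\lambda_u$ on some $\mathbb F_2^d$, with $\lambda_g$ the identity, such that all errors are at most zero when $g$ is uniform.

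**Lemma 5.** *From $M$, one can compute a system $\Phi$ and a positive integer $C$ such that:*

1. *if $M$ does not halt, every interpretation with error $\varepsilon$ given $O$ satisfies $H(g\mid h,O)\le C\varepsilon$;*
2. *if $M$ halts, $\Phi$ has a linear solution in which $\lambda_h$ is not injective.*

*Proof.* Write the inequality of Theorem 2 as
$$\sum_{i=1}^rH(X_{S_i})\ge\sum_{j=1}^tH(X_{T_j}),$$
with non-empty sets and repetitions allowed. By adding equal terms to both sides, assume $S_1=T_1=[n]$ and $r,t\ge2$.

We omit the conditioning on $O$. The symbols $\approx$ and $\lesssim$ hide multiples of $\varepsilon$ that are obtained by counting the constraints used. We need three gadgets.

- $\mathrm{Split}(u,v)$ has fresh columns $v_1,v_2$ and the constraints $\mathrm{Size}(u,v_1)$, $\mathrm{Size}(u,v_2)$, $\mathrm{Join}(v;v_1,v_2)$ and $\mathrm{Join}(g;u,v)$. They give $H(v)\lesssim H(v_1)+H(v_2)\lesssim H(g)-H(u)$ and $H(g)\lesssim H(u,v)$. Hence $H(u)+H(v)\approx H(g)$ and $I(u;v)\approx0$.
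- $\mathrm{Same}(u,u')$ consists of $\mathrm{Split}(u,c)$ and $\mathrm{Split}(u',c)$ for a fresh $c$. It gives $H(u)\approx H(u')$.
- $\mathrm{Sum}(w;u,v)$ consists of $\mathrm{Join}(w;u,v)$, $\mathrm{Split}(u,c)$ and $\mathrm{Dep}(c,v)$ for a fresh $c$. Since $I(u;v)\le I(u;c)+H(v\mid c)\approx0$, it gives $H(w)\approx H(u)+H(v)$.

The system has a column $x_S$ for every non-empty $S\subseteq[n]$. For $|S|\ge2$ and $i=\max S$, include $\mathrm{Join}(x_S;x_{S\setminus\{i\}},x_{\{i\}})$. Put $e_1=f_1=x_{[n]}$. For $2\le i\le r$, take fresh columns $e_i,e_i'$ and include $\mathrm{Same}(x_{S_i},e_i')$ and $\mathrm{Sum}(e_i;e_{i-1},e_i')$. Define $f_j,f_j'$ in the same way from the sets $T_j$. Finally, let $h=e_r$ and $g=f_t$. The targets are the fresh columns of the Split gadgets, so they are not sources.

For Point 1, put $X_i=x_{\{i\}}$. The Join constraints give $H(x_S)\approx H(X_S)$. A valid inequality remains valid under conditioning, by averaging. Thus
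$$H(h)\approx\sum_iH(X_{S_i})\ge\sum_jH(X_{T_j})\approx H(g),$$
and $H(g\mid h)=H(g)-H(h)\lesssim0$. Adding up the hidden multiples yields $C$.

For Point 2, view a linear random variable as a space of linear forms, so that entropy is dimension. Take two independent copies of the counterexample to make every $\dim X_S$ even. Let $g$ be a space of dimension $d=\sum_j\dim X_{T_j}$ that contains $X_{[n]}$, and let $x_S=X_S$.

Choose $e_i'$ of dimension $\dim X_{S_i}$ and independent of $e_{i-1}$, and put $e_i=e_{i-1}+e_i'$. This is possible, and leaves $h$ a proper subspace, because $\sum_i\dim X_{S_i}<d$. The same construction for the $f_j$ ends with the whole space.

In a Sum gadget, let $c$ be a complement of $u$ that contains $v$. In a Same gadget, let $c$ be a common complement of $u$ and $u'$. One exists because $u$ and $u'$ have equal dimension and no vector space is a union of two proper subspaces. Every such $c$ has even dimension and can be cut into the two halves required by Split. ∎

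### 4.2 The Query

Let $m$ be the number of targets of $\Phi$ and put $K=7(C+1)(m+1)$. We add the following columns:

- a *hub* $o_v$ for every target $v$;
- $b$ and $o$;
- $a_1,\dots,a_K$, and $h_{i,j}$ for $1\le j\le i\le K$.

We also add the constraints $\mathrm{Dep}(h_{K,1},h)$ and $\mathrm{Dep}(u,o_v)$, for all columns $u$ of $\Phi$ and all targets $v$.

The schema consists of binary symbols $E$, $U$, $G_1,\dots,G_K$, and $F_u$ for every column $u$ other than the $h_{i,j}$. For the latter, we use the term
$$F_{h_{i,j}}=(F_{a_j}\cap U)\,G_i.$$

An element $z$ is a *row* if it satisfies the following acyclic CQ $\mathrm{Row}(z)$:

- $F_g(z,z)$ holds and every $F_u(z)$ is non-empty;
- for every $j$, some $y\in(F_{a_j}\cap U)(z)$ has a $G_i$-successor for every $i\ge j$.

For columns $u,v$, define
$$C_{u,v}(y,y')\leftarrow \mathrm{Row}(z),F_u(z,y),F_v(z,y').$$

CQs have no union, so we use compositions of reflexive relations instead. Define the acyclic CQ
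$$\mathrm{Pad}(y)\leftarrow E(y,y),E(y^\circ,y^\circ),U(y^\circ,y^\circ),\bigwedge_R\big(R(y^\circ,y^\circ)\wedge R(y^\circ,y)\big),$$
where $R$ ranges over the symbols $F_u$ and $G_i$. A database is *padded* if all its elements satisfy Pad. The witness $y^\circ$ is its own witness, so restricting any database to the elements that satisfy Pad yields a padded one, in linear time.

The witness $y^\circ$ is also a row, and $y\in F_u(y^\circ)$ for every column $u$. In a padded database, $E$ and all $C_{u,v}$ are therefore reflexive, and so is every term built from them. We often use the consequence that *deleting factors from a composition of such terms can only shrink it*.

Define
$$W_i=C_{g,h_{i,i}}C_{h_{i,i},h_{i,i-1}}\cdots C_{h_{i,2},h_{i,1}},\qquad \Gamma=C_{b,o}C_{o,b},\qquad\Lambda=C_{o,b}\Gamma^5.$$
The *diamonds* are the terms $C_{w,u}\diamond C_{w,v}$ for the constraints $\mathrm{Join}(w;u,v)$, and the terms $\Delta_i=C_{g,a_{i+1}}\diamond W_i$ for $1\le i<K$.

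Let $P_0$ be the composition of the following terms, in this order:

1. $C_{g,u}$ for every column $u\ne b$;
2. $C_{u,v}$ for every constraint $\mathrm{Dep}(u,v)$;
3. $W_1,\dots,W_K$;
4. $\Delta\Delta$ for every diamond $\Delta$.

Let $J$ be the composition of the following blocks:

1. $C_{u,o_v}C_{o_v,v}$ for every constraint $\mathrm{Size}(u,v)$;
2. $C_{a_1,o}\cdots C_{a_K,o}\,C_{b,o}\,\Lambda$.

Note that every target of $\Phi$ occurs in exactly one Size constraint. Put
$$P_1=JP_0,\qquad P=(C_{b,b}\cap E)\,E\,P_1.$$
Our query is
$$q(x_1,x_2,x_3)\leftarrow P(x_1,x_2),\,(P\Lambda)(x_1,x_3),$$
with a copy of Pad attached to every variable, including the quantified ones. Define $q_1$ in the same way from $P_1$.

The attached copies of Pad restrict evaluation to the padded part of the database, so we may assume that databases are padded. Then $q_1(D)\subseteq q(D)$, and
$$N:=|q_1(D)|=\sum_x|P_1(x)|\cdot|P_1\Lambda(x)|.$$
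The query $q$ consists of two series-parallel graphs joined at $x_1$, with trees and loops attached. It thus has treewidth two.

### 4.3 The Number of Answers

Fix a padded database. For every row $z$ and column $u$, choose a value $u(z)\in F_u(z)$, as follows. Take $g(z)=z$, and let $a_j(z)$ be a witness for the second condition of Row. For every element $y$ that has a $G_i$-successor, fix one and call it $\varphi_i(y)$. Put $h_{i,j}(z)=\varphi_i(a_j(z))$. The remaining choices are arbitrary.

Thus $(u(z),v(z))\in C_{u,v}$ for all $u,v$, and $h_{i,j}$ is a function of $a_j$. Let $s(z)=|\Lambda(o(z))|$.

**Lemma 6.** *If $M$ does not halt, then $\sum_{z\text{ a row}}s(z)^{1.4}\le N$.*

*Proof.* Assume that there is a row. Let $g$ be a random row, chosen with probability proportional to $s(z)^{1.4}$. Every column becomes a random variable. Put
$$\delta=\mathbb E\log|P_0(g)|,\qquad\sigma=\mathbb E\log s(g),\qquad\theta=\log N-H(g).$$
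By the equality case of (1), it suffices to prove $\theta\ge1.4\sigma$.

*Step 1: three kinds of answers.* For every row $z$, we have $P_1(z)\supseteq P_0(z)$ and $P_1\Lambda(z)\supseteq\Lambda(o(z))$. Applying (1) to $g$ gives
$$\delta+\sigma\le\theta.\tag{2}$$
In particular, $0\le\delta\le\theta$.

Next, $N\ge\sum_x|P_1(x)|^2$ and $P_1(a_j(z))\supseteq\Lambda(o(z))$. Applying (1) to $a_j$ gives $H(a_j)+2\sigma\le\log N$, that is,
$$2\sigma\le\theta+H(g\mid a_j).\tag{3}$$

For a constraint $\mathrm{Size}(u,v)$, the set $P_1(u(z))$ contains $v(z')$ for all rows $z'$ with $o_v(z')=o_v(z)$. Applying (1) to $u$ gives
$$H(u)+2H(v\mid o_v)\le\log N.\tag{4}$$

*Step 2: applying the inequality.* Consider a constraint $\mathrm{Dep}(u,v)$. Given $u=u(z)$, all possible values of $v$ lie in $C_{g,u}C_{u,v}(z)\subseteq P_0(z)$. Hence $H(v\mid u)\le\delta$. For a constraint $\mathrm{Join}(w;u,v)$ with diamond $\Delta$, the possible values of $w$ given $u(z),v(z)$ lie in $C_{g,w}\Delta(z)\subseteq P_0(z)$. Hence $H(w\mid u,v)\le\delta$.

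Let $O$ be the tuple of all hubs $o_v$. Then $H(O\mid u)\le m\delta$ for every column $u$ of $\Phi$. By (4), the error of $\mathrm{Size}(u,v)$ given $O$ is
$$H(u)+H(O\mid u)+2H(v\mid O)-H(g)\le\theta+m\delta.$$
So our interpretation of $\Phi$ has error $(m+1)\theta$ given $O$. Lemma 5 yields
$$H(g\mid h_{K,1})\le H(h\mid h_{K,1})+H(O\mid h)+H(g\mid h,O)\le(C+1)(m+1)\theta=\frac{K\theta}{7}.\tag{5}$$

*Step 3: removing the constant.* We claim that
$$\sum_{j=1}^KH(g\mid a_j)\le K\delta+H(g\mid h_{K,1}).\tag{6}$$
Define a random walk $g_0,\dots,g_K$ on rows. Let $g_0=g$. Draw $g_j$ from the distribution of $g$ conditioned on $a_j(g_j)=a_j(g_{j-1})$, independently of the past given this value. Every $g_j$ is distributed like $g$.

For $j\le i$, we have $h_{i,j}(g_j)=h_{i,j}(g_{j-1})$. For $2\le j\le i$, the row $g_{j-1}$ witnesses a $C_{h_{i,j},h_{i,j-1}}$-step from this value to $h_{i,j-1}(g_{j-1})$. Following the walk backwards from $g_i$ therefore gives
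$$h_{i,1}(g_0)\in W_i(g_i).\tag{7}$$

By the chain rule,
$$\begin{aligned}H(g_j\mid g_0)&=H(a_j(g_{j-1})\mid g_0)+H(g\mid a_j)\\&=H(g_{j-1}\mid g_0)-H(g_{j-1}\mid a_j(g_{j-1}),g_0)+H(g\mid a_j).\end{aligned}$$
The subtracted term is zero for $j=1$. For $j\ge2$, fix the values of $g_0$ and $a_j(g_{j-1})$. Any two values $y,y'$ that $g_{j-1}$ can then take have a common $C_{g,a_j}$-successor. By (7), they also have a common $W_{j-1}$-successor. Hence $y'\in\Delta_{j-1}(y)\subseteq P_0(y)$, and the subtracted term is at most $\delta$. Summing over $j$ gives
$$\sum_jH(g\mid a_j)\le H(g_K\mid g_0)+(K-1)\delta.$$
Since $g_0$ and $g_K$ have equal entropy, (7) and $W_K\subseteq P_0$ give
$$H(g_K\mid g_0)=H(g_0\mid g_K)\le H(h_{K,1}(g_0)\mid g_K)+H(g\mid h_{K,1})\le\delta+H(g\mid h_{K,1}).$$
This proves (6).

By (5) and (6), some $j$ satisfies $H(g\mid a_j)\le\delta+\theta/7$. Then (3) gives $2\sigma\le8\theta/7+\delta$. Adding (2) yields $3\sigma\le15\theta/7$, which is $\theta\ge1.4\sigma$. ∎

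## 5 Enumeration

### 5.1 The Upper Bound

We first evaluate everything except $C_{b,b}$. This part works for every $M$.

**Lemma 7.** *Given $D$ and $k\ge\|D\|$, one can in time $O(k)$ either output $k$ distinct answers to $q_1$, or verify that $N<k$ and compute $\Gamma$, $\Gamma^3$, $\Lambda$, $P_1$ and $P_1\Lambda$.*

*Proof.* Restrict $D$ to its padded part and compute the rows in linear time. The algorithm then performs a constant number of steps, each preceded by a *payment*.

A payment provides, for every element $x$, pointers to duplicate-free lists $L(x)\subseteq P_1(x)$ and $L'(x)\subseteq P_1\Lambda(x)$. Let $T=\sum_x|L(x)||L'(x)|$. If $T\ge k$, we output $k$ triples from the sets $\{x\}\times L(x)\times L'(x)$ and stop. Otherwise, we can afford to generate and sort $T$ tuples. All stored relations thus have size $O(k)$.

*Compositions.* Suppose that $X$ and $Y$ are known, $X\subseteq P_1$ and $XY\subseteq P_1\Lambda$. Pay with $X(x)$ and the longest list $Y(y)$ with $y\in X(x)$. This covers the join of $X$ and $Y$, and so we obtain $XY$.

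*The relations $C_{u,v}$.* Let $\hat F_u$ be $F_u$ restricted to rows in its first argument. For $u\ne b$, we have $\hat F_u\subseteq C_{g,u}\subseteq P_1$. Moreover, $\hat F_b\subseteq C_{g,o}C_{o,b}\subseteq P_1\Lambda$. We obtain $\hat F_{h_{i,j}}$ as the composition of $\hat F_{a_j}\cap U$ and $G_i$. For $(u,v)\ne(b,b)$, pay with $\hat F_u(z)$ and $\hat F_v(z)$, in the appropriate order, and list their products. This yields $C_{u,v}$. The $W_i$ are then obtained by compositions.

*Diamonds.* Let $\Delta=X\diamond Y$ be a diamond. Both $X$ and $Y$ are known, and $X$, $Y$ and $\Delta\Delta$ are contained in $P_1$. Pay with $X(y)$ and $Y(y)$, and list all triples $(y,c,c')$ with $c\in X(y)$ and $c'\in Y(y)$. For every pair $(c,c')$ that occurs, choose one of its elements $y$ as the representative. Let $Z(y)$ be the set of representatives of the pairs of $y$.

Then $Z\subseteq\Delta$, and $\Delta$ is symmetric. Elements related by $\Delta$ share a pair and hence a representative. Therefore
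$$\Delta\subseteq ZZ^-\subseteq\Delta\Delta\subseteq P_1,$$
and we can compute $ZZ^-$ as a composition.

It remains to filter these candidates. For every $y'\in ZZ^-(y)$ and $c\in X(y)$, test whether $(y',c)\in X$. We pay with $ZZ^-(y)$ and $X(y)$, and perform all tests by one semijoin. The same is done for $Y$. This yields $\Delta$.

The relations named in the lemma are now obtained by composing from left to right. Every proper prefix is contained in $P_1$, where for $\Gamma^3$ we use $\Gamma^6=C_{b,o}\Lambda\subseteq P_1$. A final payment with $P_1(x)$ and $P_1\Lambda(x)$ verifies that $N<k$. ∎

**Lemma 8.** *If $M$ does not halt, then in the second case of Lemma 7, $C_{b,b}$ can be computed in additional time $O(k)$.*

*Proof.* The relation $\Gamma$ is reflexive and symmetric, and $F_b(z)\subseteq\Gamma(b(z))$ for every row $z$. Write $n_i(y)=|\Gamma^i(y)|$. Since $\Gamma^3\subseteq P_1$, we have $\sum_yn_3(y)^2\le N$.

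Call $y$ *expanding* if $n_3(y)\ge n_1(y)^{1.2}$. Among the other elements, greedily choose a maximal set of *centers* $c$ whose sets $\Gamma(c)$ are pairwise disjoint. Assign to every non-expanding $y$ a center $c$ such that $\Gamma(c)$ meets $\Gamma(y)$. This takes time $O(|\Gamma|)$.

Now divide the rows into groups. Let $z$ be a row and $y=b(z)$.

- If $y$ is expanding, put $z$ into the group of $y$, whose *range* is $\Gamma(y)$.
- Otherwise, put $z$ into the group of the center $c$ assigned to $y$, whose range is $\Gamma^3(c)$.

In both cases, the range contains $F_b(z)$ and is contained in $\Gamma^5(y)\subseteq\Lambda(o(z))$. Its size is thus at most $s(z)$.

The contribution to $C_{b,b}$ of a group with $r$ rows and a range of size $t$ is the product of a $t\times r$ and an $r\times t$ Boolean matrix. Cutting them into square blocks, we compute it in time $O(rt^{1.4}+t^{2.4})$. By Lemma 6, the terms $rt^{1.4}$ sum to at most $N$.

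For the group of an expanding $y$, we have $t^{2.4}\le n_3(y)^2$. For the group of a center $c$,
$$t^{2.4}=n_3(c)^{2.4}\le n_1(c)^3\le\sum_{y\in\Gamma(c)}n_3(y)^2,$$
because $\Gamma(c)\subseteq\Gamma^2(y)$ for all $y\in\Gamma(c)$. The sets $\Gamma(c)$ are disjoint, so the terms $t^{2.4}$ sum to at most $2N$. As $N<k$, the lemma follows. ∎

### 5.2 The Lower Bound

**Lemma 9.** *If $M$ halts, there is an $\alpha\in(0,1]$ with the following property. From a tripartite graph with $|V_1|=n$ and $|V_2|=|V_3|=\Theta(n^\alpha)$, one can construct in time $O(n^{1+\alpha})$ a padded database $D$ with an element $\star$ such that:*

1. *$|q(D)|=O(n^{1+\alpha})$;*
2. *for $y\in V_2$ and $y'\in V_3$, we have $(y,y')\in C_{b,b}$ if and only if they have a common neighbor in $V_1$;*
3. *the graph has a triangle if and only if $q$ has an answer $(y,\star,\cdot)$ with $y\in V_2$.*

*Proof.* Take the linear solution on $\mathbb F_2^d$ from Lemma 5 and let $\alpha=1/(dK)$. Let $\ell$ be the least positive multiple of $K$ with $n':=2^{d\ell}\ge n$, so that $n'=\Theta(n)$. Put $B=V_2\cup V_3\cup\{b_0\}$ for a fresh $b_0$, and $s=|B|=\Theta(n^\alpha)$.

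*The table.* Its rows are the vectors $z\in(\mathbb F_2^d)^\ell$, and we identify $V_1$ with a set of rows. Divide the $\ell$ positions into $K$ blocks of equal length.

- For a column $u$ of $\Phi$, the value $u(z)$ is obtained by applying $\lambda_u$ at every position.
- The columns $o$ and $o_v$ are constant.
- The value $a_j(z)$ is obtained by applying $\lambda_h$ in block $j$ and keeping the other blocks.
- For all $j\le i$, the value $h_{i,j}(z)$ is the vector $h_i(z)$ obtained by applying $\lambda_h$ in blocks $1,\dots,i$ and keeping the other blocks.

Tag every value with its column, or with $h_i$ in the last case, and call the tag its *sort*. The elements of sort $g$ are the rows themselves, and $B$ is the sort $b$. All Dep and Join constraints hold exactly. Moreover, $a_j(z)$ determines $h_i(z)$ for $j\le i$, and the pair $(a_{i+1}(z),h_i(z))$ determines $z$.

*The database.* For every row $z$ of the table, include:

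- $F_u(z,u(z))$ for all columns $u$ other than $b$ and the $h_{i,j}$;
- $U(z,a_j(z))$ and $G_i(a_j(z),h_i(z))$ for all $j\le i$;
- $F_b(z,b_0)$, and $F_b(z,y)$ for all neighbors $y$ of $z$ in the graph.

Include $E(y,y')$ for all edges with $y\in V_2$ and $y'\in V_3$, and $E(y',\star)$ for all $y'\in V_3$. Finally, give every element $y$ a fresh twin $y^\circ$ and add exactly the facts required by $\mathrm{Pad}(y)$. The construction takes time $O(ns)$.

The rows of $D$ are the rows of the table and the twins. We have $F_u(y^\circ)=\{y,y^\circ\}$ for every column $u$. For $u=h_{i,j}$, this holds because $U(y^\circ,y)$ is absent. Point 2 follows.

Now identify every twin with its original. This map is at most two-to-one, and it sends $C_{u,v}$ to the identity together with the pairs of $u$-values and $v$-values that share a row of the table. Terms are preserved under homomorphisms, so we may bound the number of answers using these simpler relations.

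*Counting the answers.* The two arguments of each diamond consist of the identity and a function, from a sort $w$ to a sort $u$ and from $w$ to a sort $v$, respectively. The three sorts are distinct. Hence the diamond can relate two distinct elements only if both have sort $w$ and agree on both functions. Since the two functions jointly determine their argument, every diamond is the identity. Each other $C$-factor of $P_0$ is the union of the identity and a partial function. Thus $|P_0(x)|=O(1)$ for all $x$.

The term $J$ leads from a source value to the hubs and values of its targets, and from a hub $o_v$ to the values of $v$. It goes no further, since no target is a source. It also leads from the sorts $a_j$, $b$ and $o$ into $B\cup\{o\}$, and it fixes all other elements. The factor $(C_{b,b}\cap E)E$ moves only elements of $B$, and moves them into $B\cup\{\star\}$. Finally, $\Lambda(x)\subseteq\{x,o\}\cup B$.

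So an element $x$ is the first component of $O(|P(x)|(|P(x)|+s))$ answers. Write $|u|$ for the number of values of column $u$. Up to constant factors, we obtain the following bounds.

| Sort of $x$ | Size of $P(x)$ | Answers for this sort |
|---|---|---|
| source $u$ with largest target $v$ | $\lvert v\rvert$ | $\lvert u\rvert\lvert v\rvert(\lvert v\rvert+s)$ |
| hub $o_v$ | $\lvert v\rvert$ | $\lvert v\rvert(\lvert v\rvert+s)$ |
| $a_j$ | $s$ | $\lvert a_j\rvert s^2$ |
| $b$ or $o$ | $s$ | $s^3$ |
| any other | $1$ | $ns$ |

The Size constraints give $|u||v|^2\le n'$. Since $\lambda_h$ is not injective, $|a_j|\le n'/2^{\ell/K}=(n')^{1-\alpha}$. Also $\alpha\le1/2$. Every entry of the last column is therefore $O(ns)$, which proves Point 1.

For Point 3, note that $\star$ occurs in no row of the table, so $P_1$ reaches $\star$ only from $\star$ or its twin. Hence $y\in V_2$ satisfies $(y,\star)\in P$ exactly if $(y,y')\in C_{b,b}\cap E$ for some $y'\in V_3$. By Point 2, this says that $y$ lies in a triangle. In that case, $(y,\star,\star)$ is an answer. ∎

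### 5.3 The Threshold

**Theorem 10.** *From a Turing machine $M$, one can compute a CQ $q$ of arity three and treewidth two over binary relations such that:*

1. *if $M$ does not halt, then $q$ is enumerable;*
2. *if $M$ halts, then $q$ is not enumerable, assuming VUTD.*

*Thus, assuming VUTD, enumerability is undecidable for CQs of arity three.*

*Proof.* For Point 1, we apply Lemma 1. Given $D$ and $k$, run the algorithm of Lemma 7. If it outputs $k$ answers to $q_1$, these are answers to $q$. Otherwise, compute $C_{b,b}$ by Lemma 8 and intersect it with $E$. Then compute $P$ and $P\Lambda$ by the composition step of Lemma 7, now paying with answers to $q$. If no payment stops the algorithm, output $k$ answers, or all answers if there are fewer.

For Point 2, an enumeration algorithm would list all answers on the database of Lemma 9 in time $O(n^{1+\alpha})$, and these reveal whether there is a triangle. ∎

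The empty set of TGDs belongs to every class considered in [9]. Under VUTD, the decidable dichotomy for arity two in [9, Section 8.1] therefore has no decidable extension to arity three for any of these classes. Excluding self-joins does not help in the frontier-guarded case.

**Corollary 11.** *Assuming VUTD, it is undecidable whether a self-join free CQ of arity three is enumerable w.r.t. a given, possibly recursive, set of role inclusions.*

*Proof.* We use the simulation from [9, Section 8]. Give every atom of $q$ its own copy of its relation symbol, and add inclusions in both directions between copies of the same symbol. The admissible databases are those in which all copies coincide. ∎

## 6 Non-Recursive TGDs

Consider non-recursive sets of TGDs in which every TGD has at most two frontier variables, or in which all head relations have arity at most two. Under the hyperclique hypothesis, a Boolean CQ can be evaluated in linear time w.r.t. such a set exactly if its minimization is acyclic [9, Sections 4 and 5]. This condition is decidable. With a third frontier variable, a TGD can force the database to store the answers that paid for our algorithm.

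**Theorem 12.** *Assuming VUTD, it is undecidable whether a Boolean CQ over binary relations can be evaluated in linear time w.r.t. a single non-recursive full TGD that has three frontier variables and one ternary head atom.*

*Proof.* Let $S$ be a fresh ternary symbol and $E'$ a fresh binary symbol. The TGD $T$ has the body of $q_1$ as its body and $S(x_1,x_2,x_3)$ as its head. The query is
$$q'()\leftarrow C_{b,b}(y,y'),E'(y,y'),$$
with Pad attached to every variable.

Suppose that $M$ does not halt and $D\models T$. Then $N\le\|D\|$, so Lemma 7 with $k=\|D\|+1$ ends in its second case. Lemma 8 yields $C_{b,b}$ in linear time, and we intersect it with $E'$.

Suppose that $M$ halts. Given a graph, build the database of Lemma 9 and let $E'$ consist of the edges from $V_2$ to $V_3$. We have $|q_1(D)|\le|q(D)|=O(n^{1+\alpha})$. Lemma 7, with $k$ a sufficiently large multiple of $n^{1+\alpha}$, thus computes $q_1(D)$ in time $O(n^{1+\alpha})$. Store the result in $S$. The database now satisfies $T$, and by Point 2 of Lemma 9, it satisfies $q'$ exactly if the graph has a triangle. A linear time algorithm for $q'$ w.r.t. $T$ would contradict VUTD. ∎

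All five evaluation modes of [9] coincide on Boolean queries. Under VUTD, Theorem 12 therefore applies to single-testing, all-testing, counting, direct access and enumeration alike. Since $T$ is full, it also limits the counting and direct access results of [9], which assume full TGDs.

## 7 Conclusion

Assuming VUTD, the two restrictions in [9] studied here mark the exact points at which decidable classifications end: two answer variables for enumeration, and two frontier variables or binary heads for non-recursive TGDs.

Several questions remain. The inclusions in Corollary 11 are recursive, and we do not know whether enumerability of self-join free ternary CQs is decidable under the non-recursive role inclusions of [9, Section 8.2]. Our queries are cyclic, so acyclic ternary CQs might still admit a decidable classification. Finally, our reductions use VUTD with exponents $\alpha$ that depend on the machine, and it would be interesting to obtain the same thresholds from the hyperclique hypothesis alone.
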